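\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HS}{\mathrm{HS}}

\title{Cross-entropy with clipped weights matches the best Gaussian importance sampler for convex rare events in high dimension}
\author{Claude}
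\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-entropy schemes estimate a small Gaussian probability $p$ by learning an auxiliary distribution along a sequence of level sets. Their existing high-dimensional theory keeps $p$ away from $0$, and points to a sample size that is a large power of the dimension~$d$. We prove an oracle inequality, valid for all $d$ and $p$, for a scheme that clips its largest weights and projects on the $r$ directions of smallest variance. The only geometric assumption is that the level sets are convex. Let $N_*$ be the sample size required, at the hardest level, by the best Gaussian auxiliary distribution with $r$ spikes. The scheme stops after $O(\log(1/p))$ iterations of $N_*^{1+o(1)}r(d+\log^2\log(1/p))$ samples each. Whenever some Gaussian distribution with $r$ spikes reaches a given error with $N$ samples, the learned one reaches at most twice that error with $N^{1+o(1)}$ samples. For problems of bounded intrinsic dimension, we deduce a gradient-free estimator with bounded relative error whose learning cost is essentially $d\log(1/p)$. This cost is optimal among comparison-based methods. Without convexity, no algorithm satisfies such an oracle inequality.
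\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Learning an auxiliary distribution for a rare event}

Let $f$ be the standard Gaussian density on $\R^d$ and let $\varphi:\R^d\to\R$ be a measurable function, available only through evaluations. We want the probability $p>0$ of the failure set $F=\{\varphi\ge0\}$ under $f$. Importance sampling with a positive auxiliary density $g$ returns
\begin{equation}\label{eq:IS}
\hat p=\frac1N\sum_{i=1}^N\frac{f(X_i)}{g(X_i)}\,\xi_F(X_i),\qquad X_i\sim g\text{ independent},
\end{equation}
where $\xi_F$ is the indicator of $F$. The cross-entropy method (CE)~\cite{RK} learns $g$ by moving through the level sets $F_q=\{\varphi\ge q\}$ until $q=0$. At each level it estimates the mean and covariance matrix of $f$ conditioned on $F_q$, and these define the next Gaussian auxiliary density. In high dimension, the variance is updated in only a few directions~\cite{EMS21,EMS24,UPMS}.

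Guarantees for this procedure in high dimension are scarce. Beh, Shadmi and Simatos~\cite{BSS} assume that $p$ is bounded away from $0$. They prove that CE is consistent with a polynomial sample size of implicit degree, and that a sample size of order $rd$ suits a projection on $r$ directions if exact conditional samples are available. Beh, Morio and Simatos~\cite{BMS} examine one covariance estimation step, again with $p$ bounded below, for sets that depend on finitely many directions. They find a phase transition: the step succeeds or fails according to whether the sample size is much larger or much smaller than $d$ times the largest likelihood ratio. For a half-space the threshold is $d^{1/\lambda_1}$, where $\lambda_1$ is the smallest eigenvalue of the auxiliary covariance matrix. This is discouraging for rare events, because on a half-space CE aims at $\lambda_1\sim1/(2\log(1/p))$.

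Three questions are left open in~\cite{BMS}. What happens when $p\to0$? How do the projection directions affect the final estimator $\hat p$? And how should an efficient high-dimensional scheme be designed?

Recent results for $p\to0$ concern auxiliary densities that are given rather than learned from samples. Beh, Flayac, Morio and Simatos~\cite{BFMS} sharpen the sample size criterion of Chatterjee and Diaconis~\cite{CD}, and apply it to a half-space with the exact conditional moments. Li et al.~\cite{LRSS} and Wang, Katsevich and Tong~\cite{WKT} build an auxiliary density from the most likely failure point and the curvature of a smooth boundary there. They bound the relative error on the event that all draws stay near that point.

We address the three questions for all problems with convex level sets. We analyze a complete scheme, from its initialization at $f$ to the estimator $\hat p$, and compare it with an oracle that knows $\varphi$ and picks the best Gaussian auxiliary density. The scheme differs from CE with projection mainly in that it clips the largest weights and selects levels by a weighted median. It matches the oracle up to a subpolynomial factor. Each iteration costs about the oracle's sample size times the number of parameters. To our knowledge, this is the first guarantee of cost polynomial in both $d$ and $\log(1/p)$ for a CE scheme that learns a covariance matrix.

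\subsection{Notation}

The letters $c,C$ stand for positive absolute constants, which may change from line to line. We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_\HS$ for the Hilbert--Schmidt norm, $|M|$ for the determinant and $\preceq$ for the order on symmetric matrices. Eigenvalues are listed in increasing order. The orthogonal projection on a subspace $U$ is $P_U$, and $\Phi$ is the standard normal distribution function.

A density $h$ is identified with its law: $h(A)=\int_Ah$, and $\E_h$ and $\sd_h$ are the mean and standard deviation under $h$. We put $f|_A=f\xi_A/f(A)$. For $1\le r\le d$, the Gaussian densities with at most $r$ spikes form the class
\[
\G_r=\{\N(\mu,S):\ \mu\in\R^d,\ S\succ0,\ \rank(S-I)\le r\}.
\]
In particular, $\G_d$ contains every Gaussian density. If $M\succ0$ has eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$, we set
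\[
\Pi_r(M)=I+\sum_{i=1}^r\big(\min(\lambda_i,1)-1\big)v_iv_i^\top .
\]

\subsection{Main results}

We make two assumptions on $\varphi$.

\begin{assumption}\label{ass:convex}
The set $F_q$ is convex for every $q\le0$.
\end{assumption}

\begin{assumption}\label{ass:atoms}
We have $f(\{\varphi=q\})=0$ for every $q<0$.
\end{assumption}

Both hold when $\varphi$ is concave. They require no smoothness, no low-dimensional structure and no relation between $d$ and $p$.

To define the benchmark, let $N_\varepsilon(A,g)$ be the smallest $N\ge1$ such that the estimator~\eqref{eq:IS}, with $A$ in place of $F$, satisfies $\E|\hat p/f(A)-1|\le\varepsilon$. The \emph{oracle sample size} is
\[
N_*=\sup_{q\le0}\ \min_{g\in\G_r}N_{1/2}(F_q,g).
\]
The oracle chooses the mean, the directions and the variances separately for each level, and it only has to reach a mean relative error of $50\%$.

The scheme is Algorithm~\ref{alg}. It starts from $\hat g_0=f$ and $\hat q_0=-\infty$. It stops at the first $T$ with $\hat q_T=0$ and outputs $\hat g=\hat g_T$. If all clipped weights vanish or $\hat\Sigma_{t+1}$ is singular, it aborts, which we count as a failure. Each iteration uses $2n$ evaluations of $\varphi$.

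\begin{algorithm}[t]
\caption{One iteration of CE with clipping and projection}\label{alg}
\begin{algorithmic}
\Require integers $r$ and $m\le n$, current density $\hat g_t$ and level $\hat q_t$; put $w=f\xi_{F_{\hat q_t}}/\hat g_t$
\State 1. draw $Y_1,\dots,Y_n$ independently from $\hat g_t$, and let $\tau$ be the $m$-th largest of the values $w(Y_i)$;
\State 2. draw a fresh sample $X_1,\dots,X_n$ from $\hat g_t$, and give it weights $\omega_i\propto\min(w(X_i),\tau)$ with $\sum_i\omega_i=1$;
\State 3. set $\hat\mu_{t+1}=\sum_i\omega_iX_i$ and $\hat\Sigma_{t+1}=\sum_i\omega_i(X_i-\hat\mu_{t+1})(X_i-\hat\mu_{t+1})^\top$;
\State 4. let $\hat q_{t+1}$ be the largest $q\le0$ such that $\sum_i\omega_i\xi_{F_q}(X_i)\ge1/2$;
\State 5. set $\hat g_{t+1}=\N\big(\hat\mu_{t+1},\Pi_r(\hat\Sigma_{t+1})\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that Assumptions~\ref{ass:convex} and~\ref{ass:atoms} hold. Let $1\le r\le d$, $\delta\in(0,1)$ and $T_0=1+8\log(1/p)$, and run Algorithm~\ref{alg} with
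\begin{equation}\label{eq:sizes}
m\ge Cr\big(d+\log^2(T_0/\delta)\big)\quad\text{and}\quad n\ge m\,N_*\,e^{C\sqrt{1+\log N_*}}.
\end{equation}
Then, on an event of probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] the scheme stops after at most $T_0$ iterations;
\item[(ii)] for every $g\in\G_r$ and every $\varepsilon\in(0,1/2]$, with $N=N_\varepsilon(F,g)$,
\begin{equation}\label{eq:oracle}
N_{2\varepsilon}(F,\hat g)\le N\exp\Big(C\log^2(1/\varepsilon)\sqrt{1+\log N}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$, the right-hand side of~\eqref{eq:oracle} is $N^{1+o(1)}$, uniformly in $d$, $p$ and $r$. No eigenvalue appears in the statement. If every level admits a Gaussian importance sampler of polynomial cost, then the scheme finds one at polynomial cost. The next result bounds $N_*$ for two basic families of problems.

\begin{prop}\label{prop:N}
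\leavevmode
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:convex} holds and $\varphi=\varphi\circ P_U$ with $1\le\dim U=k\le r$, then $N_*\le e^{Ck}$. For $\varphi(x)=1-\max_{i\le k}|x_i|$ we have $N_*\ge e^{ck-1}$, even if $r=d$.
\item[(ii)] If $\varphi$ is a concave polynomial of degree at most two whose Hessian has rank at most $r$, then $N_*\le12(1+\log(1/p))$.
\end{enumerate}
\end{prop}

Part (i) is the low-dimensional setting of~\cite{BMS}. There the cost of an iteration is linear in $d$ for bounded $k$, and polynomial for $k=O(\log d)$. Part (ii), with $r=d$, covers problems that have no low-dimensional structure.

The estimator based on $\hat g$ can have infinite variance. We remove this defect by thickening the tails of $\hat g$ in its $r$ learned directions. Write $\hat g=\N(\hat\mu,I+\sum_{i\le r}(s_i-1)v_iv_i^\top)$ and $V=\operatorname{span}(v_1,\dots,v_r)$. Let $\tilde g$ be the density of
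\begin{equation}\label{eq:cauchy}
\hat\mu+\frac1{|\zeta|}\sum_{i=1}^r\sqrt{s_i}\,\langle Y,v_i\rangle v_i+P_{V^\perp}Y,
\end{equation}
where $Y\sim f$ and $\zeta\sim\N(0,1)$ are independent. This is the product of a Cauchy density on $V$ and a Gaussian density on $V^\perp$.

\begin{theorem}\label{thm:variance}
On the event of Theorem~\ref{thm:main}, and conditionally on the learning phase, the estimator~\eqref{eq:IS} with auxiliary density $\tilde g$ is unbiased and
\[
\Var(\hat p/p)\le\frac{N_*^C\,(2r)^{Cr}}{N}.
\]
\end{theorem}

Combining the three results with Chebyshev's inequality, for $r=k$ and $\delta=1/10$, gives the following.

\begin{cor}\label{cor}
Suppose that Assumptions~\ref{ass:convex} and~\ref{ass:atoms} hold, and that $\varphi=\varphi\circ P_U$ for an unknown subspace $U$ of dimension $k\ge1$. For every $\varepsilon\in(0,1)$, Algorithm~\ref{alg} followed by importance sampling from $\tilde g$ achieves $\P(|\hat p/p-1|\le\varepsilon)\ge4/5$ with
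\[
e^{Ck}\,(d+\log^2T_0)\,T_0+(2k)^{Ck}\varepsilon^{-2}
\]
evaluations of $\varphi$, where $T_0=1+8\log(1/p)$.
\end{cor}

For bounded $k$ the learning cost is thus $O(d\log(1/p))$ as soon as $\log T_0\le\sqrt d$. Algorithm~\ref{alg} only compares values of $\varphi$ with each other and with $0$. It needs $O(n)$ comparisons per iteration, since a weighted median can be found in linear time. No method of this kind has a learning cost of smaller order, even if its output is not Gaussian.

\begin{prop}\label{prop:lower}
Let $d\ge2$ and $p\le1/2$. For a unit vector $u$, let $\varphi_u(x)=b-|\langle u,x\rangle|$, where $b$ is chosen so that $F^u=\{\varphi_u\ge0\}$ has probability $p$. Consider a randomized algorithm that asks at most $Q$ yes/no questions about $\varphi_u$ and outputs a positive density $g$. Let $N$ be an integer. If for every $u$ we have $N_{1/2}(F^u,g)\le N$ with probability at least $1/2$, then
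\[
Q\ge(d-1)\log_2\frac1{32Np}-\log_2(4N).
\]
\end{prop}

Finally, Assumption~\ref{ass:convex} cannot be dropped, whatever the algorithm.

\begin{prop}\label{prop:nonconvex}
Let $a\ge C$, $d\ge10a^2$ and $p_0=\Phi(-a)$. There is a family of functions $\varphi$ on $\R^d$ such that:
\begin{enumerate}
\item[(i)] each member satisfies Assumption~\ref{ass:atoms} and $p_0\le p\le2p_0$, its sets $F_q$, $q\le0$, are unions of at most two convex sets, and $N_*\le C\log^{3/2}(1/p)$ for $r=2$;
\item[(ii)] an algorithm that makes at most $Q$ evaluations, and achieves $|\hat p/p-1|\le1/10$ with probability at least $2/3$ on every member, has $Q\ge p_0^{-1/5}$.
\end{enumerate}
\end{prop}

\section{Implications for high-dimensional cross-entropy schemes}\label{sec:CE}

\subsection{Relation with existing algorithms}

Each ingredient of Algorithm~\ref{alg} has been used before. Weight truncation was studied by Ionides~\cite{Ion}, clipping at an order statistic by Koblents and M\'iguez~\cite{KM}, and transformed weights were used to stabilize covariance adaptation in~\cite{EEB}. Step~5 is the eigenvector projection of El Masri, Morio and Simatos~\cite{EMS24}, in the form called CE-eig in~\cite{BMS}, with variances capped at one. Step~4 aims at a fixed conditional probability under $f$, as subset simulation does~\cite{AB}, whereas standard CE takes a quantile under $\hat g_t$. Carrying a covariance estimate through a slowly varying sequence of log-concave laws is also classical in volume computation~\cite{LV}. Our contribution is the guarantee for the combination.

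\subsection{Why the phase transition disappears}

On the event of Theorem~\ref{thm:main}, every normalized weight $\omega_i$ is at most $3/m$. The quantity $d\max_i\omega_i$, whose unclipped analogue drives the transition of~\cite{BMS}, is therefore small by construction. The price is a bias that need not vanish. With $f_t=f|_{F_{\hat q_t}}$, the clipped sample targets
\[
\nu\propto\min(f_t,\tau'\hat g_t),\qquad\tau'=\tau/f(F_{\hat q_t}),
\]
instead of $f_t$. One might fear that this bias builds up over $\log(1/p)$ iterations.

It does not, because a minimum of log-concave functions is log-concave. Proposition~\ref{prop:key} below shows that the projected moments of \emph{any} density $\nu\le2f_t$ with $\nu/f$ log-concave give a nearly optimal auxiliary density for the next level. That density is good enough to restore the bound $\nu\le2f_{t+1}$ with the same constant~$2$.

The scheme does not succeed by keeping $\lambda_1$ large. By Lemma~\ref{lem:norms} for affine functions and by~\eqref{eq:accuracy}, the smallest variance of $\hat g_t$ is within a constant factor of that of $f_t$. It can be arbitrarily small.

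\subsection{The choice of projection directions}

The eigenvector projection was introduced as a minimizer of the Kullback--Leibler divergence~\cite{EMS24}. This divergence is the mean of the log-likelihood ratio, while the sample size depends on its quantiles~\cite{BFMS,CD}. Inequality~\eqref{eq:oracle} compares the sample sizes themselves, and it does not assume that the log-likelihood ratio is concentrated. On convex problems, no other choice of a mean and of $r$ directions and variances gains more than a subpolynomial factor, up to a doubling of the error. This includes the projection on the mean~\cite{EMS21} and the gradient-based projections of~\cite{UPMS}.

\subsection{Scope}

Corollary~\ref{cor} covers the linear and quadratic test functions of~\cite{BMS}, but not the financial one. Our results concern Algorithm~\ref{alg} and not unclipped CE. The constants are not explicit, so they do not predict the ranking of methods at the sample sizes of those experiments. Tuning~\eqref{eq:sizes} requires upper bounds on $N_*$ and $\log T_0$, and $N_*$ involves the intermediate levels as well as the last one. When $N_*$ is very large, Markov chain methods for convex sets, such as~\cite{CV}, can beat every Gaussian importance sampler.

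\section{Proofs}\label{sec:proofs}

Section~\ref{sub:prelim} collects the tools. Theorems~\ref{thm:main} and~\ref{thm:variance} are proved in Sections~\ref{sub:main} and~\ref{sub:variance}, and the three propositions in Section~\ref{sub:props}.

\subsection{Preliminary results}\label{sub:prelim}

A \emph{quadratic} is a polynomial of degree at most two, and $\norm H_h=(\E_hH^2)^{1/2}$. A random vector is isotropic if it is centered with covariance matrix $I$. We write $D(h,g)=\int h\log(h/g)$, and $g_h$ for the Gaussian density with the same mean and covariance matrix as $h$. For Gaussian $g$ the function $\log(g_h/g)$ is a quadratic, so
\begin{equation}\label{eq:pyth}
D(h,g)=D(h,g_h)+D(g_h,g).
\end{equation}
We use the following known results.

\begin{enumerate}
\item[(K1)] (Carbery and Wright~\cite[Theorems 7 and 8]{CW}; the second bound goes back to Bourgain.) If $h$ is a log-concave density, $H\ne0$ is a quadratic and $u>0$, then
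\[
h(|H|\le u\norm H_h)\le C\sqrt u\quad\text{and}\quad h(|H|\ge u\norm H_h)\le Ce^{-c\sqrt u}.
\]
\item[(K2)] (Letwin~\cite[Theorem 1.2]{Let}.) If $Z$ is isotropic and log-concave and $M$ is symmetric, then $\Var(Z^\top MZ)\le8\norm M_\HS^2$. Hence
\[
\sd\big(\tfrac12Z^\top MZ+b^\top Z\big)\le\sqrt2\norm M_\HS+\norm b .
\]
Any absolute constant would do, so one may also rely on~\cite{BKL}.
\item[(K3)] (Adamczak et al.~\cite{ALPT}, Paouris~\cite{Pao}.) Let $Z_1,\dots,Z_J$ be independent copies of an isotropic log-concave vector in $\R^d$, and let $d\le d'\le J$ be integers. With probability at least $1-Ce^{-c\sqrt{d'}}$,
\[
\Big\lVert\frac1J\sum_iZ_iZ_i^\top-I\Big\rVert+\Big\lVert\frac1J\sum_iZ_i\Big\rVert\le C\sqrt{d'/J}.
\]
For $d'=d$, the first term is bounded in~\cite{ALPT}, and the second by~\cite{Pao} applied to the isotropic log-concave vector $J^{-1/2}\sum_iZ_i$. For $d'>d$, append independent standard Gaussian coordinates.
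\item[(K4)] (Brascamp and Lieb~\cite{BL}.) If $h$ is a density and $h/f$ is log-concave, then the covariance matrix of $h$ is $\preceq I$.
\item[(K5)] (The slicing theorem of Klartag and Lehec~\cite{KL}, in functional form.) A log-concave density $h$ on $\R^k$ with covariance matrix $\Sigma$ satisfies $\norm h_\infty|\Sigma|^{1/2}\le C^k$.
\item[(K6)] (Ehrhard~\cite{Ehr}.) For a Gaussian density $g$, convex sets $A,A'$ of positive measure and $\theta\in(0,1)$,
\[
\Phi^{-1}\big(g((1-\theta)A+\theta A')\big)\ge(1-\theta)\Phi^{-1}(g(A))+\theta\,\Phi^{-1}(g(A')).
\]
\end{enumerate}

\begin{lemma}\label{lem:norms}
Let $h$ be a log-concave density and $H$ a quadratic.
\begin{enumerate}
\item[(i)] If $h(|H|\le s)\ge1/16$, then $\norm H_h\le Cs$.
\item[(ii)] If $h'$ is a density with $h'\le8h$, then $c\norm H_h\le\norm H_{h'}\le\sqrt8\norm H_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the first bound in (K1). In (ii) the upper bound is clear. For the lower bound, Markov's inequality gives $h'(|H|\le2\norm H_{h'})\ge3/4$. This event has probability at least $3/32$ under $h$, so (i) applies.
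\end{proof}

For densities $h$ and $g>0$, and $L\ge0$, define the \emph{uncovered mass}
\[
R(h,g,L)=\int(h-Lg)_+=\E_g(h/g-L)_+ .
\]
It is nonincreasing in $L$, and for every set $K$,
\begin{equation}\label{eq:cover}
h(K)\le R(h,g,L)+L\,g(K).
\end{equation}
The next lemma, a variant of the truncation argument of~\cite{CD}, links it to the sample size.

\begin{lemma}\label{lem:R}
Let $h=f|_A$ and $g>0$. The estimator of $f(A)$ from $N$ samples of $g$ satisfies, for all $L>0$,
\[
2R(h,g,N)\le\E|\hat p/f(A)-1|\le2R(h,g,L)+\sqrt{L/N}.
\]
In particular $R(h,g,N_\varepsilon(A,g))\le\varepsilon/2$. Moreover, if $R(h,g,L)\le3/8$, then
\begin{equation}\label{eq:bulk}
h\big(1/8\le h/g\le2L\big)\ge1/8 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=h/g$. The variable $\hat p/f(A)=\sum_i\ell(X_i)/N$ has mean one, and $x\mapsto(x-1)_+$ is superadditive on $[0,\infty)$. Therefore
\[
\E|\hat p/f(A)-1|=2\E(\hat p/f(A)-1)_+\ge2N\E_g(\ell/N-1)_+=2R(h,g,N).
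\]
For the upper bound, write $\ell=\min(\ell,L)+(\ell-L)_+$. Under $g$, the first term has variance at most $L$, and the second is nonnegative with mean $R(h,g,L)$.

Finally, $h\le2(h-Lg)$ on $\{\ell>2L\}$, so $h(\ell>2L)\le3/4$. Since $h(\ell<1/8)\le1/8$, we get~\eqref{eq:bulk}.
\end{proof}

\begin{lemma}\label{lem:loglik}
Let $A$ be convex, $g$ Gaussian and $N\ge1$, with $R(f|_A,g,N)\le3/8$. Then the quadratic $H_0=\log\big(f/(f(A)g)\big)$ satisfies
\[
D(f|_A,g)\le\norm{H_0}_{f|_A}\le C(1+\log N).
\]
\end{lemma}

\begin{proof}
On $A$ we have $H_0=\log(f|_A/g)$, which gives the first inequality. By~\eqref{eq:bulk}, $f|_A(|H_0|\le\log(8N))\ge1/8$. Now apply Lemma~\ref{lem:norms}(i).
\end{proof}

Let $\psi(x)=\frac12(x-1-\log x)$, which decreases on $(0,1]$ and increases on $[1,\infty)$. For $B\succ0$, let $\Psi(B)=\tr\psi(B)$. Then
\begin{equation}\label{eq:KLgauss}
D\big(\N(0,I),\N(b,B^{-1})\big)=\Psi(B)+\tfrac12b^\top Bb .
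\end{equation}
The second part of the following lemma is a one-sided version of the optimality property in~\cite{EMS24}.

\begin{lemma}\label{lem:proj}
Let $M\succ0$ have eigenvalues $\lambda_i$. Let $S\succ0$ satisfy $\rank(S-I)\le r$, and let $\beta_i$ be the eigenvalues of $B=M^{1/2}S^{-1}M^{1/2}$. Then
\begin{equation}\label{eq:interlace}
\sum_{i=1}^d\psi(\min(\beta_i,1))\ge\sum_{i>r}\psi(\min(\lambda_i,1)).
\end{equation}
Among the matrices $S$ that also satisfy $S\preceq I$, the matrix $\Pi_r(M)$ minimizes $\tr(S^{-1}M)+\log|S|$.
\end{lemma}

\begin{proof}
Since $B-M$ has rank at most $r$, Weyl's inequalities give $\beta_i\le\lambda_{i+r}$ for $i\le d-r$. This implies~\eqref{eq:interlace}. If $S\preceq I$, then $B\succeq M$, so that $\beta_i\ge\lambda_i$ for all $i$. Hence
\[
\Psi(B)\ge\sum_{i>r}\psi(\min(\lambda_i,1))+\sum_{i=1}^d\psi(\max(\lambda_i,1)).
\]
Equality holds for $S=\Pi_r(M)$, as $B$ then has the eigenvalues $\max(\lambda_i,1)$ for $i\le r$ and $\lambda_i$ for $i>r$. To conclude, note that $\tr(S^{-1}M)+\log|S|=2\Psi(B)+d+\log|M|$.
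\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:main}

Put $\eta=1/(10\sqrt r)$. Given a density $\nu$ with mean $\mu$ and covariance matrix $\Sigma$, we call a pair $(\hat\mu,\hat\Sigma)$ \emph{accurate for} $\nu$ if
\begin{equation}\label{eq:accuracy}
\norm{\Sigma^{-1/2}(\hat\mu-\mu)}\le\eta\quad\text{and}\quad\norm{\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I}\le\eta .
\end{equation}

\subsubsection{Comparison with an arbitrary Gaussian density}

The core of the proof is the following deterministic statement.

\begin{prop}\label{prop:key}
Let $A'\subset A$ be convex sets with $f(A')\ge f(A)/8>0$. Let $\nu\le2f|_A$ be a density such that $\nu/f$ is log-concave. Let $(\hat\mu,\hat\Sigma)$ be accurate for $\nu$, and put $\hat g=\N(\hat\mu,\Pi_r(\hat\Sigma))$. Suppose that $g\in\G_r$ and $N\ge1$ satisfy $R(f|_{A'},g,N)\le3/8$. Then for every $\varepsilon\in(0,1/2]$,
\[
R(f|_{A'},\hat g,Ne^s)\le R(f|_{A'},g,N)+\varepsilon,\qquad s=C\log^2(1/\varepsilon)\sqrt{1+\log N}.
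\]
\end{prop}

\begin{proof}
We split $\log(g/\hat g)=\log(g/g_\nu)+\log(g_\nu/\hat g)$. Each term can be of order $\log N$. We show that their sum is bounded above by a quadratic whose mean and fluctuations are at most of order $\sigma=\sqrt{1+\log N}$.

Both $\nu$ and $f|_{A'}$ are at most $8f|_A$. By Lemma~\ref{lem:norms}(ii), the norms of a quadratic under $\nu$, $f|_A$ and $f|_{A'}$ are equivalent up to absolute constants. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $\nu$. By (K4), the eigenvalues $\lambda_i$ of $\Sigma$ are at most one. Put
\[
D_r=\sum_{i>r}\psi(\lambda_i),\qquad D_*=D(g_\nu,g),\qquad z=\Sigma^{-1/2}(x-\mu).
\]
Under $\nu$, the vector $z$ is isotropic and log-concave.

\medskip\noindent\emph{Step 1: $D_*\le C\sigma^2$.}
Let $H_0=\log\big(f/(f(A')g)\big)$. Since $\nu\le2f/f(A')$, identity~\eqref{eq:pyth}, the equivalence of norms and Lemma~\ref{lem:loglik} give
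\[
D_*\le D(\nu,g)\le\log2+\E_\nu H_0\le\log2+C\norm{H_0}_{f|_{A'}}\le C\sigma^2 .
\]

\noindent\emph{Step 2: the density $g$.}
Let $S$ be the covariance matrix of $g$. In the coordinates $z$, the density $g$ becomes $\N(b,B^{-1})$ for some $b$, where $B=\Sigma^{1/2}S^{-1}\Sigma^{1/2}$. Let $\beta_i$ be the eigenvalues of $B$. By~\eqref{eq:KLgauss} and~\eqref{eq:interlace},
\begin{equation}\label{eq:Dr}
D_r\le\sum_i\psi(\min(\beta_i,1))\le\Psi(B)+\tfrac12b^\top Bb=D_* .
\end{equation}
Large eigenvalues $\beta_i$ cause large fluctuations of $\log(g/g_\nu)$, but only downwards, so we damp them. Let $\chi(x)=x$ for $x\le1$ and $\chi(x)=1+\log x$ for $x>1$. For all $x>0$,
\begin{equation}\label{eq:chi}
0<\chi(x)\le x,\qquad(\chi(x)-1)^2\le4\psi(x),\qquad\chi(x)^2\le2x .
\end{equation}
For $x\le1$ the middle bound follows from $\psi''\ge1/2$. For $x=e^y>1$, all three follow from $e^y\ge1+y+y^2/2$. With $\tilde B=\chi(B)\preceq B$, we have
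\[
\log\frac g{g_\nu}\le H_1:=\tfrac12\log|B|-\tfrac12(z-b)^\top\tilde B(z-b)+\tfrac12\norm z^2 .
\]
Since $\frac12(\log x-\chi(x)+1)=-\psi(\min(x,1))$, inequality~\eqref{eq:Dr} gives
\begin{equation}\label{eq:H1mean}
\E_\nu H_1=-\sum_i\psi(\min(\beta_i,1))-\tfrac12b^\top\tilde Bb\le-D_r .
\end{equation}
By (K2) and~\eqref{eq:chi},
\begin{equation}\label{eq:H1sd}
\sd_\nu H_1\le\sqrt2\norm{\tilde B-I}_\HS+\norm{\tilde Bb}\le\sqrt{8\Psi(B)}+\sqrt{2b^\top Bb}\le5\sqrt{D_*}.
\end{equation}

\noindent\emph{Step 3: the density $\hat g$.}
Let $\hat S=\Pi_r(\hat\Sigma)$ and $S_0=\Pi_r(\Sigma)$, and put
\[
\hat B=\Sigma^{1/2}\hat S^{-1}\Sigma^{1/2},\qquad B_0=\Sigma^{1/2}S_0^{-1}\Sigma^{1/2}.
\]
Then $B_0\preceq I$ and $\Psi(B_0)=D_r$. By~\eqref{eq:accuracy} we have $\hat\Sigma\preceq(1+\eta)I$. Thus $\hat S\succeq\hat\Sigma/(1+\eta)\succeq\Sigma/2$, which means $\hat B\preceq2I$. Since $\psi(x)\ge(x-1)^2/16$ on $(0,2]$,
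\begin{equation}\label{eq:HS}
\norm{\hat B-I}_\HS\le4\Psi(\hat B)^{1/2},\qquad\norm{B_0-I}_\HS\le4D_r^{1/2}.
\end{equation}
Lemma~\ref{lem:proj} with $M=\hat\Sigma$ gives $\log|\hat S|-\log|S_0|\le-\tr\big((\hat S^{-1}-S_0^{-1})\hat\Sigma\big)$. The matrix $\hat B-B_0$ has rank at most $2r$, so
\begin{align*}
2\Psi(\hat B)-2D_r&\le\tr\big((\hat S^{-1}-S_0^{-1})(\Sigma-\hat\Sigma)\big)\\
&=\tr\big((\hat B-B_0)(I-\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})\big)\\
&\le\eta\sqrt{2r}\,\norm{\hat B-B_0}_\HS\le4\eta\sqrt{2r}\,\big(\Psi(\hat B)^{1/2}+D_r^{1/2}\big).
\end{align*}
By the choice of $\eta$, this yields $\Psi(\hat B)^{1/2}\le D_r^{1/2}+1$.

In the coordinates $z$, the density $\hat g$ becomes $\N(\hat b,\hat B^{-1})$ with $\norm{\hat b}\le\eta$. By~\eqref{eq:KLgauss}, (K2) and~\eqref{eq:HS}, the quadratic $H_2=\log(g_\nu/\hat g)$ satisfies
\begin{align}
\E_\nu H_2&=\Psi(\hat B)+\tfrac12\hat b^\top\hat B\hat b\le D_r+2\sqrt{D_r}+2,\label{eq:H2mean}\\
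\sd_\nu H_2&\le\sqrt2\norm{\hat B-I}_\HS+\norm{\hat B\hat b}\le C(\sqrt{D_r}+1).\label{eq:H2sd}
\end{align}

\noindent\emph{Step 4: conclusion.}
The quadratic $H=H_1+H_2$ is at least $\log(g/\hat g)$. The terms $\mp D_r$ in~\eqref{eq:H1mean} and~\eqref{eq:H2mean} cancel, and $D_r\le D_*\le C\sigma^2$. Hence $\E_\nu H\le C\sigma$. By~\eqref{eq:H1sd}, \eqref{eq:H2sd} and the equivalence of norms, $\norm{H-\E_\nu H}_{f|_{A'}}\le C\sigma$. The second bound in (K1) now gives
\[
f|_{A'}(g>e^s\hat g)\le f|_{A'}(H>s)\le\varepsilon\qquad\text{for }s=C\sigma\log^2(1/\varepsilon).
\]
Outside $\{g>e^s\hat g\}$ we have $(f|_{A'}-Ne^s\hat g)_+\le(f|_{A'}-Ng)_+$. On that set, the left-hand side is at most $f|_{A'}$. Integrating proves the claim.
\end{proof}

\subsubsection{Estimation with bounded weights}

We compare weighting with rejection sampling, an idea close to rejection control~\cite{LCW}. This reduces the weighted covariance matrix to an ordinary log-concave one.

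\begin{lemma}\label{lem:est}
Let $g$ be a density, $\omega:\R^d\to[0,1]$ and $\alpha=\int\omega g$. Suppose that $n\alpha\ge m/2$ and that $\nu=\omega g/\alpha$ is log-concave. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance matrix of $n$ independent points $X_i\sim g$, weighted proportionally to $\omega(X_i)$. If $d'\ge d$ is an integer and $m\ge Crd'$, then with probability at least $1-Ce^{-c\sqrt{d'}}$ the pair $(\hat\mu,\hat\Sigma)$ is accurate for $\nu$ and $\sum_i\omega(X_i)\ge m/3$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $\nu$, and let $\bar Z_i=(1,\Sigma^{-1/2}(X_i-\mu))\in\R^{d+1}$. Given the $X_i$, let $I_i$ be independent Bernoulli variables with parameters $\omega(X_i)$. Define
\[
W=\frac1{n\alpha}\sum_iI_i\bar Z_i\bar Z_i^\top-I,\qquad\bar W=\frac1{n\alpha}\sum_i\omega(X_i)\bar Z_i\bar Z_i^\top-I .
\]
Then $\bar W=\E(W\mid X_1,\dots,X_n)$ and $\E W=0$.

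The count $J=\sum_iI_i$ is binomial with mean $n\alpha$. By Chernoff's bound, $|J/(n\alpha)-1|\le\eta/100$ except with probability $2e^{-c\eta^2m}$. Given the $I_i$, the points with $I_i=1$ are independent with law $\nu$. Since $\eta^2m\ge Cd'$, (K3) gives
\[
\P(\norm W>\eta/8)\le Ce^{-c\sqrt{d'}}.
\]
Moreover, by independence and (K2) with $M=I$,
\[
\E\norm W^2\le\E\norm W_\HS^2\le\frac{\E_\nu\norm{\bar Z_1}^4}{n\alpha}\le\frac{Cd^2}m\le C\eta^2d .
\]
The function $W\mapsto(\norm W-\eta/8)_+$ is convex. The inequalities of Markov, Jensen and Cauchy--Schwarz therefore give
\[
\P(\norm{\bar W}>\eta/4)\le\frac8\eta\,\E(\norm W-\eta/8)_+\le C\sqrt d\;\P(\norm W>\eta/8)^{1/2}\le Ce^{-c\sqrt{d'}},
\]
where the factor $\sqrt d\le\sqrt{d'}$ was absorbed by decreasing $c$.

Suppose that $\norm{\bar W}\le\eta/4$. The top-left entry shows that $\sum_i\omega(X_i)/(n\alpha)$ is within $\eta/4$ of one, so $\sum_i\omega(X_i)\ge m/3$. Divide the other blocks of $\bar W+I$ by this number. The weighted mean of the vectors $\Sigma^{-1/2}(X_i-\mu)$ then has norm at most $\eta/3$, and their weighted second moment matrix is within $2\eta/3$ of $I$. This implies~\eqref{eq:accuracy}.
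\end{proof}

\subsubsection{One iteration}

Write $A_t=F_{\hat q_t}$ and $f_t=f|_{A_t}$, with $A_0=\R^d$. Let $L=N_*e^s$, where $s$ is given by Proposition~\ref{prop:key} for $N=N_*$ and $\varepsilon=1/8$. Condition~\eqref{eq:sizes} ensures that $n\ge16mL$. We propagate the property
\begin{equation}\label{eq:invariant}
R(f_t,\hat g_t,L)\le3/8,
\end{equation}
which holds for $t=0$ because $f_0=\hat g_0=f$.

\begin{lemma}\label{lem:step}
Let $d'\ge d$ be an integer, $m\ge Crd'$ and $n\ge16mL$. Condition on the first $t$ iterations, and suppose that $\hat q_t<0$ and~\eqref{eq:invariant} holds. With probability at least $1-Ce^{-c\sqrt{d'}}$:
\begin{enumerate}
\item[(i)] the sets $A=A_t$ and $A'=A_{t+1}$ and the pair $(\hat\mu_{t+1},\hat\Sigma_{t+1})$ satisfy the hypotheses of Proposition~\ref{prop:key} for some density $\nu$;
\item[(ii)] either $\hat q_{t+1}=0$ or $f(A_{t+1})\le\frac78f(A_t)$;
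\item[(iii)] property~\eqref{eq:invariant} holds at time $t+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The clipping level.} Multiplying $w$ by a constant does not change the iteration, so we may take $w=\ell:=f_t/\hat g_t$. Represent $\ell(Y_i)$ as $\Lambda(U_i)$, with $\Lambda$ nonincreasing and the $U_i$ independent and uniform on $(0,1)$. Then $\tau=\Lambda(U_{(m)})$, where $U_{(m)}$ is the $m$-th smallest of the $U_i$. By Chernoff's bound, $m/(2n)\le U_{(m)}\le2m/n$ except with probability $2e^{-cm}$. In that case
\begin{equation}\label{eq:tau}
\hat g_t(\ell\ge\tau)\ge\frac m{2n},\qquad\hat g_t(\ell>\tau)\le\frac{2m}n\le\frac1{8L}.
\end{equation}
Fix such a $\tau$. Since $(\ell-\tau)_+\le(\ell-L)_++L\xi_{\{\ell>\tau\}}$, we get $R(f_t,\hat g_t,\tau)\le3/8+1/8=1/2$. In particular $\tau>0$, and
\[
\nu:=\frac{\min(f_t,\tau\hat g_t)}{1-R(f_t,\hat g_t,\tau)}
\]
is a density with $\nu\le2f_t$. The function $f_t/f$ is log-concave by Assumption~\ref{ass:convex}. So is $\hat g_t/f$, because the covariance matrix of $\hat g_t$ is $\preceq I$. Hence $\nu/f$ is log-concave.

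\medskip\noindent\emph{The moments.} Let $\omega=\min(\ell/\tau,1)$ and $\alpha=\int\omega\hat g_t$. Then $\nu=\omega\hat g_t/\alpha$, the weights in step~2 are proportional to $\omega(X_i)$, and $n\alpha\ge m/2$ by~\eqref{eq:tau}. By Lemma~\ref{lem:est}, the pair $(\hat\mu_{t+1},\hat\Sigma_{t+1})$ is accurate for $\nu$ except with probability $Ce^{-c\sqrt{d'}}$. In particular the scheme does not abort.

\medskip\noindent\emph{The next level.} For a fixed set $K$, the sum $\sum_i\omega(X_i)(\xi_K(X_i)-1/2)$ has mean $n\alpha(\nu(K)-1/2)$ and variance at most $n\alpha/4$. Its terms are independent and bounded by $1/2$. If $|\nu(K)-1/2|\ge1/4$, Bernstein's inequality shows that it has the sign of its mean except with probability $e^{-cm}$.

The function $G(q)=\nu(F_q)$ is nonincreasing, tends to one at $-\infty$, and is continuous on $(-\infty,0]$ by Assumption~\ref{ass:atoms}. We apply the previous remark to two sets.
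\begin{itemize}
\item If $G(0)<1/4$, choose $q_+<0$ with $G(q_+)=1/4$. With $K=F_{q_+}$ we get $\hat q_{t+1}<q_+$, and so $G(\hat q_{t+1})\ge1/4$. If $G(0)\ge1/4$, this inequality is automatic.
\item Let $q_-=\max\{q\le0:G(q)\ge3/4\}$. With $K=F_{q_-}$ we get $\hat q_{t+1}\ge q_-$. If $\hat q_{t+1}<0$, then $q_-<0$, and so $G(\hat q_{t+1})\le G(q_-)=3/4$.
\end{itemize}
All points of positive weight lie in $A_t$, so $A_{t+1}\subset A_t$. Since $\nu\le2f_t$, we obtain $f_t(A_{t+1})\ge1/8$. If $\hat q_{t+1}<0$, we also obtain $f_t(A_t\setminus A_{t+1})\ge1/8$. This proves (i) and (ii).

\medskip\noindent\emph{Proof of (iii).} By the definition of $N_*$ and Lemma~\ref{lem:R}, some $g\in\G_r$ satisfies $R(f_{t+1},g,N_*)\le1/4$. Proposition~\ref{prop:key} is deterministic, so the dependence between $A_{t+1}$ and $\hat g_{t+1}$ does not matter. With $\varepsilon=1/8$ it gives $R(f_{t+1},\hat g_{t+1},L)\le3/8$.
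\end{proof}

\subsubsection{End of the proof}

Take $d'=d+\lceil C\log^2(2T_0/\delta)\rceil$, with $C$ so large that the failure probability in Lemma~\ref{lem:step} is at most $\delta/T_0$. The hypotheses of that lemma on $m$ and $n$ follow from~\eqref{eq:sizes}. With probability at least $1-\delta$, its conclusions hold for each of the first $\lfloor T_0\rfloor$ iterations that is performed. This is the event of the theorem.

On this event, $\hat q_j<0$ with $j\le\lfloor T_0\rfloor$ implies $p\le f(A_j)\le(7/8)^j$, and so $j\le8\log(1/p)=T_0-1$. The scheme therefore stops at a time $T\le\lfloor T_0\rfloor$, which proves (i).

For (ii), let $g\in\G_r$, $\varepsilon\le1/2$ and $N=N_\varepsilon(F,g)$. Lemma~\ref{lem:R} gives $R(f|_F,g,N)\le\varepsilon/2$. Apply Proposition~\ref{prop:key} to the last iteration, where $A'=F$, with $\varepsilon/4$ in place of $\varepsilon$. We get
\[
R(f|_F,\hat g,Ne^s)\le3\varepsilon/4,\qquad s=C\log^2(4/\varepsilon)\sqrt{1+\log N}.
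\]
By Lemma~\ref{lem:R} again, $N_{2\varepsilon}(F,\hat g)\le\lceil4Ne^s/\varepsilon^2\rceil$. This is~\eqref{eq:oracle} after enlarging $C$.\qed

\subsection{Proof of Theorem~\ref{thm:variance}}\label{sub:variance}

We first use Ehrhard's inequality to bound the upper tail of a concave function, in the spirit of Paouris and Valettas~\cite{PV}.

\begin{lemma}\label{lem:ehrhard}
Let $g$ be a Gaussian density, $U:\R^d\to[-\infty,\infty)$ a concave function and $a\ge1$. If $\int e^Ug\le1$ and $g(U\ge-a)\ge e^{-a}$, then $\int e^{3U}g\le e^{Ca}$.
\end{lemma}

\begin{proof}
Let $\kappa(s)=\Phi^{-1}(g(U\ge s))$. Since $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, we have $\kappa(-a)\ge-\sqrt{2a}$. Markov's inequality gives $g(U\ge s)\le e^{-s}$, and $\Phi(-x)\ge e^{-Cx^2}$ for $x\ge1$. Hence $\kappa(C_0a)\le-2\sqrt{2a}$ for an absolute constant $C_0$.

Let $s>C_0a$ with $g(U\ge s)>0$, and put $\theta=(C_0+1)a/(s+a)$. By concavity, $\{U\ge C_0a\}$ contains $(1-\theta)\{U\ge-a\}+\theta\{U\ge s\}$. So (K6) gives
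\[
-2\sqrt{2a}\ge-(1-\theta)\sqrt{2a}+\theta\kappa(s).
\]
Thus $\kappa(s)\le-\sqrt{2a}/\theta$, and $g(U\ge s)\le e^{-cs^2/a}$. It follows that
\[
\int e^{3U}g\le e^{3C_0a}+3\int_\R e^{3s-cs^2/a}\,ds\le e^{Ca}.\qedhere
\]
\end{proof}

We now prove the theorem. Let $h=f|_F$. On the event of Theorem~\ref{thm:main}, property~\eqref{eq:invariant} gives $R(h,\hat g,L)\le3/8$ with $1\le L\le CN_*^2$. The estimator is unbiased because $\tilde g>0$, so it suffices to show that
\begin{equation}\label{eq:chi2}
\int h^2/\tilde g\le L^C(2r)^{Cr}.
\end{equation}

Use the affine coordinates $(y,y')\in\R^r\times\R^{d-r}$, where $y_i=\langle x-\hat\mu,v_i\rangle/\sqrt{s_i}$ and $y'$ lists the coordinates of $x-\hat\mu$ in an orthonormal basis of $V^\perp$. All densities are expressed in these coordinates, which leaves their ratios unchanged. For $j\ge1$ let
\[
\gamma=(2\pi)^{-d/2}e^{-\norm{y'}^2/2},\qquad g_j=j^{-r}e^{-\norm y^2/(2j^2)}\gamma .
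\]
Each $g_j$ is a Gaussian density, $g_1=\hat g$, and $j^{-r}\hat g\le g_j\le\gamma$. Write $h=e^U\gamma$. On $F$, the function $U$ equals $-\norm{P_Vx}^2/2$ plus an affine function, and it is $-\infty$ elsewhere. It is therefore concave, and $\int e^Ug_j\le\int h=1$.

Put $a_0=r+2\log(32L)$. Since $\E_{\hat g}e^{\norm y^2/4}=2^{r/2}$,
\begin{equation}\label{eq:ytail}
\hat g(\norm y^2>2a_0)\le\frac1{32L}.
\end{equation}
By~\eqref{eq:bulk}, $\hat g(h/\hat g\ge1/8)\ge1/(16L)$. As $U=\log(h/\hat g)-\norm y^2/2$, we deduce that $\hat g(U\ge-2a_0)\ge1/(32L)$. So Lemma~\ref{lem:ehrhard} applies to $g_j$ with $a=2a_0+r\log j$, and it gives
\begin{equation}\label{eq:third}
\int_{\norm y\le j}e^{3U}\gamma\le e^{1/2}j^r\int e^{3U}g_j\le e^{Ca_0}j^{Cr}.
\end{equation}

Next, \eqref{eq:cover} and~\eqref{eq:ytail} give $h(\norm y^2>2a_0)\le3/8+1/32$. By Lemma~\ref{lem:norms}(i) and (K1), the shell $K_j=\{j-1\le\norm y<j\}$ satisfies
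\begin{equation}\label{eq:shell}
h(K_j)\le Ce^{-cj/\sqrt{a_0}}.
\end{equation}
Under $\tilde g$, the vector $y$ has the density $\Gamma(\frac{r+1}2)\big(\pi(1+\norm y^2)\big)^{-(r+1)/2}$. Hence $\gamma/\tilde g\le C^rj^{r+1}$ on $K_j$. The Cauchy--Schwarz inequality, \eqref{eq:third} and~\eqref{eq:shell} yield
\begin{align*}
\int\frac{h^2}{\tilde g}&\le\sum_{j\ge1}C^rj^{r+1}\Big(\int_{K_j}e^{3U}\gamma\Big)^{1/2}h(K_j)^{1/2}\\
&\le e^{Ca_0}\sum_{j\ge1}j^{Cr}e^{-cj/\sqrt{a_0}}\le e^{Ca_0}(Cra_0)^{Cr}.
\end{align*}
Since $a_0^r\le r^re^{a_0}$ and $e^{a_0}=e^r(32L)^2$, this proves~\eqref{eq:chi2}.\qed

\subsection{Proof of Propositions~\ref{prop:N}, \ref{prop:lower} and~\ref{prop:nonconvex}}\label{sub:props}

We will use twice the following consequence of Lemma~\ref{lem:R}:
\begin{equation}\label{eq:bounded}
f|_A\le Lg\quad\Longrightarrow\quad N_{1/2}(A,g)\le\lceil4L\rceil .
\end{equation}

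\subsubsection{Proof of Proposition~\ref{prop:N}}

(i) Fix $q\le0$ and let $h=f|_{F_q}$. It is the product of a log-concave density $h_U$ on $U$ and the standard Gaussian density on $U^\perp$, so $g_h\in\G_r$. If $\Sigma_U$ is the covariance matrix of $h_U$, then (K5) gives
\[
D:=D(h,g_h)=\int h_U\log h_U+\tfrac12\log|2\pi e\Sigma_U|\le Ck .
\]
The negative part of $\log(h/g_h)$ has mean at most $\E_h(g_h/h)\le1$ under $h$. For $L=e^{8(D+1)}$, Markov's inequality therefore gives $R(h,g_h,L)\le h(h/g_h>L)\le1/8$. By Lemma~\ref{lem:R}, $N_{1/2}(F_q,g_h)\le\lceil16L\rceil\le e^{Ck}$.

For $\varphi(x)=1-\max_{i\le k}|x_i|$, the density $h=f|_F$ is a product with $k$ identical non-Gaussian factors, so $D(h,g_h)=ck$. For any Gaussian $g$, identity~\eqref{eq:pyth} and Lemmas~\ref{lem:R} and~\ref{lem:loglik} give
\[
ck\le D(h,g)\le C\big(1+\log N_{1/2}(F,g)\big),
\]
which is the lower bound.

\medskip
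(ii) Fix $q\le0$ and let $p_q=f(F_q)$. If $p_q=1$, take $g=f$. Otherwise $\varphi$ is not constant, and $G(s)=f(\varphi\ge s)$ is continuous and positive near $q$. It is log-concave by Pr\'ekopa's theorem, and it tends to $1>p_q$ at $-\infty$. So there is $\theta>0$ with $G(q+s)\le\min(1,p_qe^{-\theta s})$ for all real $s$. Let $u=1/(1+\log(1/p_q))$ and $\theta'=(1-u)\theta$. Then
\[
Z:=\E_fe^{\theta'(\varphi-q)}\le\int_\R\theta'e^{\theta's}\min(1,p_qe^{-\theta s})\,ds=\frac{p_q^{1-u}}u .
\]
The density $g=e^{\theta'(\varphi-q)}f/Z$ belongs to $\G_r$. On $F_q$ we have $f|_{F_q}/g\le Z/p_q\le e(1+\log(1/p))$. We conclude by~\eqref{eq:bounded}.\qed

\subsubsection{Proof of Proposition~\ref{prop:lower}}

This is a counting argument. Let $s_0=32Np$. We may assume that $s_0<1$, as the bound is trivial otherwise. For unit vectors $u$ and $v$, let $s(u,v)$ be the sine of their angle. If $Y\sim f$, then given $\langle u,Y\rangle$ the variable $\langle v,Y\rangle$ is normal with standard deviation $s(u,v)$. Since $p\le1/2$ implies $b\le2p$, we get
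\[
f|_{F^u}(F^v)\le\frac{2p}{s(u,v)}.
\]

Say that $g$ \emph{serves} $u$ if $N_{1/2}(F^u,g)\le N$. Suppose that $g$ serves $2N$ vectors $u_j$ whose pairwise sines exceed $s_0$. The sets $K_j=F^{u_j}\setminus\bigcup_{i\ne j}F^{u_i}$ are disjoint, and $f|_{F^{u_j}}(K_j)\ge1-4Np/s_0=7/8$. By Lemma~\ref{lem:R} and~\eqref{eq:cover}, $Ng(K_j)\ge7/8-1/4$. Summing over $j$ gives $N\ge5N/4$, which is absurd.

The vectors served by one density thus lie in at most $2N$ sets of the form $\{u:s(u,v)\le s_0\}$. Let $u$ be uniform on the sphere. Then $s(u,v)^2$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. So each such set has probability at most $s_0^{d-1}$. Once its internal randomness is fixed, the algorithm has at most $2^Q$ possible outputs. Hence $1/2\le2^Q\cdot2Ns_0^{d-1}$, as claimed.\qed

\subsubsection{Proof of Proposition~\ref{prop:nonconvex}}

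We use the standard device of hiding a second failure region. Let $\varphi_0(x)=x_1-a$. For a unit vector $u\perp e_1$, let
\[
K_u=\{x:\langle u,x\rangle\ge a,\ \norm x\le2\sqrt d\}.
\]
Define $\varphi_u=\max(\varphi_0,0)$ on $K_u$, and $\varphi_u=\varphi_0$ elsewhere. The family consists of $\varphi_0$ and all the $\varphi_u$. They satisfy Assumption~\ref{ass:atoms}, and for $q\le0$ the level set of $\varphi_u$ is $\{x_1\ge a+q\}\cup K_u$.

Let $Y\sim f$, and condition on $\langle u,Y\rangle\ge a$. The mean of $\norm Y^2$ is then at most $d+a^2+1\le1.2\,d$. So $\norm Y>2\sqrt d$ has conditional probability at most $0.3$, while $Y_1\ge a$ has conditional probability $p_0$. The failure probability of $\varphi_u$ therefore lies in $[3p_0/2,2p_0]$. That of $\varphi_0$ is $p_0$.

To bound $N_*$, fix $q\le0$ and put $b=a+q$. If $b\le1$, then $f|_{F_q}\le f/\Phi(-1)$. If $b>1$, let $P$ be the projection on $\operatorname{span}(e_1,u)$, with $u$ arbitrary in the case of $\varphi_0$. Take $g=\N(0,I+(b^2-1)P)\in\G_2$. On $F_q$ we have $\norm{Px}\ge b$, so
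\[
\frac{f|_{F_q}}g\le\frac{b^2e^{-(b^2-1)/2}}{\Phi(-b)}\le Cb^3 .
\]
By~\eqref{eq:bounded}, $N_*\le Ca^3\le C\log^{3/2}(1/p)$. This proves (i).

For (ii), let $u$ be uniform on the unit sphere of $e_1^\perp$. By the usual bound on spherical caps, every fixed $x$ satisfies
\[
\P(x\in K_u)\le e^{-(d-1)a^2/(8d)}\le e^{-a^2/9}.
\]
Run the algorithm on $\varphi_0$ and on $\varphi_u$ with the same internal randomness. The two runs agree unless the first one queries a point of $K_u$, which has probability at most $Qe^{-a^2/9}$. The event $\{\hat p\le1.1\,p_0\}$ has probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence $Q\ge e^{a^2/9}/3$. Since $\log(1/p_0)\sim a^2/2$, this exceeds $p_0^{-1/5}$ for large $a$.\qed

\end{document}
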